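\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Quadratic Convergence of a Newton-type Proximal Gradient Method for Multiobjective Optimization Problems\\ without Strong Convexity}
\author{Claude}
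\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang, Tang and Yang (arXiv:2308.10140) proved quadratic termination, superlinear convergence and quadratic convergence for the multiobjective Newton-type proximal gradient method (NPGMO), assuming that the smooth part of every objective is strongly convex. One linear objective or one rank-deficient loss violates this assumption, and we show that NPGMO can then be arbitrarily slow. To overcome this, we rescale the objectives at each iteration so that the multipliers of the subproblem stay away from zero. For the resulting descent method we prove all three properties for the gap to Pareto optimality and for the objective values. Strong convexity is replaced by convexity, a bounded level set and Hessians of constant rank, which may be zero. The convex nonsmooth terms are arbitrary, and no error bound or constraint qualification is used. For Lipschitz Hessians the result is global and explicit: the gap falls from $U_0$ to $\epsilon$ within $O(M^2U_0+\ln(2m))+\log_2\log_2(1/(M^2\epsilon))$ iterations, where $m$ is the number of objectives and $M$ is an affine-invariant smoothness constant.
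\end{abstract}

\section{Introduction}
We study the multiobjective composite optimization problem
\begin{equation}
\min_{x\in\R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m, \tag{MCOP}\label{MCOP}
\end{equation}
in which $f_i:\R^n\to\R$ is convex and twice continuously differentiable, and $g_i:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

Descent methods for such problems improve all objectives at once and need no weights from the user \cite{FS2000,TFY2019}. The Newton method of this family is due to Fliege, Gra\~na Drummond and Svaiter \cite{FD2009}, and its convergence criteria were sharpened by Wang et al.\ \cite{WH2019}. Ansary \cite{A2023} extended it to \eqref{MCOP} as the Newton-type proximal gradient method (NPGMO). Chen, Jiang, Tang and Yang \cite[Theorems 4.3--4.5]{CJTY2023} then showed that NPGMO solves quadratic problems in one step, converges superlinearly for continuous Hessians, and converges quadratically for Lipschitz Hessians. These results need all $m$ Hessians to be positive definite. So does the quadratic rate for cubic regularization obtained by Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM2025}.

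Two recent papers relax this requirement. Chen and Yang \cite[Theorem 3.1]{CY2026} prove superlinear convergence of a preconditioned method when only the limit of the weighted Hessians is positive definite. Convergence of the iterates and acceptance of unit steps are among their hypotheses. Wu, Wang and Hu \cite{WWH2026} allow arbitrary smooth convex objectives with Lipschitz Hessians and a compact level set. For a regularized Newton method they obtain the sublinear rate $o(1/k^2)$ in a merit function for weak Pareto optimality.

More is known for a single objective. Proximal Newton methods tolerate singular Hessians under error bounds (see \cite{LW2026} and its references), and also when the null space of the Hessian is constant \cite{YHRD2014,ZYDR2014}. The latter condition holds for $f(x)=\psi(Ax)+\dual{c,x}$ with $\nabla^2\psi\succ0$ and any matrix $A$. It therefore covers linear functions and the least squares and logistic losses. It does not pass directly to several objectives, because the Newton step sees only a weighted sum of the Hessians, and the rank of this sum can drop when a weight tends to zero. We are led to ask: can a multiobjective Newton method converge quadratically when each Hessian merely has constant rank?

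We show that it can. Assuming constant ranks and a bounded level set, we obtain the following results.

(i) NPGMO itself can converge arbitrarily slowly, even for $m=n=2$ with one strongly convex objective (Proposition \ref{slow}). We therefore introduce a balanced version, BNPGMO, which takes the NPGMO step for suitably rescaled objectives. It uses no regularization and no problem constants.

(ii) Let $U(x)$ be the largest total improvement that is possible from $x$ without worsening any objective. BNPGMO reaches $U=0$ in one step on convex quadratic problems, and in general drives $U$ to zero Q-superlinearly (Theorems \ref{T2} and \ref{T3}). Our main result, Theorem \ref{T4}, concerns locally Lipschitz Hessians. With the default direction it gives
\[
U(x^{k+1})\le 72M^2\,U(x^k)^2\le\tfrac12U(x^k)\qquad\text{for all }k\ge K=O\big(M^2U(x^0)+\ln(2m)\big).
\]
The hidden constant depends only on the line search parameters. We know of no earlier quadratic rate for a multiobjective descent method that needs neither positive definiteness nor an error bound.

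(iii) If the sum of the Hessians is positive definite, for example if one $f_i$ is strongly convex, then the iterates converge. For locally Lipschitz Hessians the rate is Q-superlinear and R-quadratic. It is Q-quadratic under either of two further conditions, each weaker than the hypothesis of \cite{CJTY2023} (Theorem \ref{T5}).

(iv) The unmodified NPGMO has the same asymptotic rates if all supporting weights at its accumulation points are strictly positive (Corollary \ref{C1}).

Several ingredients come from earlier work. Objectives are rescaled by curvature information in the first-order methods of Chen, Tang and Yang \cite{CTY2024}. Our scaling comes from a logarithmic subproblem, which is a variant of Nash's bargaining solution \cite{N1950} and of Huard's method of centres \cite{H1967}. Navon et al.\ \cite{NS2022} used Nash bargaining to combine gradients. Measuring errors in Hessian seminorms is the technique of self-concordant analysis \cite{NN1994,TKC2015}. The plan of deriving all local rates from one weighted inequality, evaluated at a dominating point, is that of \cite{CJTY2023}.

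Section \ref{sec2} fixes the notation and the assumptions. Section \ref{sec3} gives the slow example and defines BNPGMO. The rates are proved in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\nm{\cdot}_1$ for the $\ell_1$ norm, $[m]:=\{1,\dots,m\}$, and $\Delta_m$ for the unit simplex in $\R^m$. The symbols $\preceq$ and $\prec$ denote the componentwise orders for vectors and the semidefinite orders for symmetric matrices. Put
\[
\dom F:=\bigcap_{i\in[m]}\dom g_i,\qquad \cL_F(x):=\{y:F(y)\preceq F(x)\},\qquad \nm{a}_{i,x}:=\dual{a,\nabla^2f_i(x)a}^{1/2}.
\]
The last expression is a seminorm. We shorten it to $\nm{a}_i$ when $x$ is clear. For $\lambda\in\Delta_m$ let $F_\lambda:=\sum_i\lambda_iF_i$ and $f_\lambda:=\sum_i\lambda_if_i$. The set of supporting weights at $x\in\dom F$ is
\[
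\Lambda(x):=\{\lambda\in\Delta_m: x\text{ minimizes }F_\lambda\text{ on }\dom F\}.
\]

\begin{definition}
A point $x\in\dom F$ is a \emph{Pareto solution} if $F(y)=F(x)$ for every $y\in\cL_F(x)$. It is a \emph{weakly Pareto solution} if no $y$ satisfies $F(y)\prec F(x)$.
\end{definition}

\begin{definition}
The \emph{Pareto gap} of $x\in\dom F$ is $U(x):=\sup_{y\in\cL_F(x)}\nm{F(x)-F(y)}_1$.
\end{definition}

This is the optimal value of Benson's problem \cite{B1978}, and it vanishes exactly at Pareto solutions. The usual merit function $u_0(x):=\sup_y\min_i\{F_i(x)-F_i(y)\}$ of \cite{TFY2023} satisfies $u_0\le U/m$, so our upper bounds on $U$ also bound $u_0$. From $\cL_F(y)\subset\cL_F(x)$ we get
\begin{equation}\label{mono}
U(y)+\nm{F(x)-F(y)}_1\le U(x)\qquad\text{for }y\in\cL_F(x).
\end{equation}

\begin{lemma}[Fan, Glicksberg and Hoffman \cite{FGH1957}]\label{FGH}
Let $\phi_1,\dots,\phi_m$ be finite convex functions on a nonempty convex set $S$. If no point of $S$ makes all $\phi_i$ negative, then $\sum_i\lambda_i\phi_i\ge0$ on $S$ for some $\lambda\in\Delta_m$.
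\end{lemma}

In particular, $\Lambda(x)\ne\emptyset$ at every weakly Pareto solution. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{A}
For each $i\in[m]$, the rank of $\nabla^2f_i(x)$ is the same for all $x\in\R^n$. The starting point $x^0$ lies in $\dom F$, and $\cL_0:=\cL_F(x^0)$ is bounded.
\end{assumption}

The ranks may depend on $i$ and may be zero. If all $f_i$ are strongly convex, the assumption holds for every $x^0\in\dom F$. By lower semicontinuity, $\cL_0$ is compact and $F$ is bounded on it, so $U(x^0)<\infty$. The next lemma is a simple convex relative of the cylinder theorem of Hartman and Nirenberg \cite{HN1959}.

\begin{lemma}\label{kernel}
The subspace $N_i:=\ker\nabla^2f_i(x)$ does not depend on $x$, and $\nabla^2f_i(x+e)=\nabla^2f_i(x)$ for all $x\in\R^n$ and $e\in N_i$.
\end{lemma}
\begin{proof}
Fix $x$ and put $\phi:=f_i-\dual{\nabla f_i(x),\cdot}$. The set $S:=\{y:\nabla\phi(y)=0\}$ consists of the minimizers of $\phi$, so it is closed and convex. Since $\nabla\phi$ vanishes on the segment from $x$ to any point of $S$, we have $S\subset x+\ker\nabla^2f_i(x)$. By the constant rank theorem for the $C^1$ map $\nabla\phi$, the set $S$ is a submanifold of the same dimension as this affine space. It is therefore open and closed in the affine space, and so equals it.

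Let $e\in\ker\nabla^2f_i(x)$ and $y\in\R^n$. Then $\phi(x)=\phi(x+te)\ge\phi(y)+\dual{\nabla\phi(y),x+te-y}$ for all $t\in\R$, which forces $\dual{\nabla\phi(y),e}=0$. Differentiating in $y$ gives $\nabla^2f_i(y)e=0$, and the first claim follows. Integrating along $e$ gives $\nabla f_i(y+e)=\nabla f_i(y)$ for all $y$, which implies the second.
\end{proof}

For $r\ge0$, let $\omega(r)$ be the least nonnegative constant such that
\begin{equation}\label{omega}
\big|\dual{a,(\nabla^2f_i(x+h)-\nabla^2f_i(x))b}\big|\le\omega(r)\nm{a}_{i,x}\nm{b}_{i,x}
\end{equation}
for all $i\in[m]$, $x\in\cL_0$ and $a,b,h\in\R^n$ with $\nm{h}_{i,x}\le r$. The function $\omega$ is nondecreasing, and it is invariant under affine changes of variables.

\begin{lemma}\label{modulus}
The function $\omega$ is finite, and $\omega(r)\to0$ as $r\downarrow0$. If the Hessians are locally Lipschitz continuous, there is $M>0$ such that
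\begin{equation}\label{M}
\omega(r)\le Mr\qquad\text{for }0\le r\le1/M.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_i$ be the orthogonal projector onto $N_i^\perp$. By Lemma \ref{kernel}, $\nabla^2f_i=P_i\nabla^2f_iP_i$ and $\nabla^2f_i(x+h)=\nabla^2f_i(x+P_ih)$. By compactness there is $\nu>0$ with $\nm{a}_{i,x}^2\ge\nu\nm{P_ia}^2$ for all $i$, $a$ and $x\in\cL_0$. Hence
\[
\omega(r)\le\nu^{-1}\max\big\{\nm{\nabla^2f_i(x+h)-\nabla^2f_i(x)}:\ i\in[m],\ x\in\cL_0,\ \nm{h}\le r/\sqrt\nu\big\}.
\]
Uniform continuity on compact sets gives the first claim. In the Lipschitz case $\omega(r)\le M_0r$ on $[0,1]$ for some $M_0$, and we take $M:=\max\{M_0,1\}$.
\end{proof}

\begin{remark}
Suppose that $f_i(x)=\psi_i(A_ix)+\dual{c_i,x}$, where each $\psi_i$ is $\mu$-strongly convex with an $L_2$-Lipschitz Hessian. Then $\nm{A_ia}\le\mu^{-1/2}\nm{a}_{i,x}$, so \eqref{M} holds with $M=L_2\mu^{-3/2}$ for all choices of $A_i$, $c_i$ and $g_i$. The setting of \cite[Theorem 4.5]{CJTY2023} is the case $A_i=I_n$.
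\end{remark}

From now on, $\rho>0$ denotes any number with $\omega(\rho)\le\frac12$. It is used only in the analysis.

\section{Balanced Newton-type proximal gradient method for MCOPs}\label{sec3}
For $x\in\cL_0$, the Newton model of the change in $F_i$ and its remainder are
\begin{align*}
q_i(d)=q_i(x;d)&:=\dual{\nabla f_i(x),d}+\tfrac12\nm{d}_i^2+g_i(x+d)-g_i(x),\\
R_i(d)&:=f_i(x+d)-f_i(x)-\dual{\nabla f_i(x),d}-\tfrac12\nm{d}_i^2 .
\end{align*}
We write $q:=(q_1,\dots,q_m)$ and note that $q(0)=0$. Taylor's formula and \eqref{omega} give
\begin{equation}\label{taylor}
F_i(x+d)-F_i(x)=q_i(d)+R_i(d),\qquad|R_i(d)|\le\tfrac12\omega(\nm{d}_i)\nm{d}_i^2 .
\end{equation}
Since $g_i$ is convex, we have for $t\in(0,1)$
\begin{equation}\label{convex}
q_i((1-t)d+te)\le(1-t)q_i(d)+tq_i(e)-\tfrac12t(1-t)\nm{e-d}_i^2 .
\end{equation}

\subsection{Newton-type proximal gradient method}
Let $\sigma,\gamma\in(0,1)$. At $x^k$, NPGMO \cite{A2023} computes a solution $d^k$ of
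\begin{equation}\label{subp}
\theta^k:=\min_{d\in\R^n}\max_{i\in[m]}q_i(x^k;d),
\end{equation}
and with zero tolerance it stops if $\theta^k=0$. Otherwise $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+td^k)-F_i(x^k)\le\sigma t\theta^k$ for all $i$. Under Assumption \ref{A} alone, neither its iterates nor their Pareto gaps obey any rate.

\begin{proposition}\label{slow}
Let $\{\eta_k\}$ be any positive nonincreasing sequence tending to $0$. There is an instance of \eqref{MCOP} with $m=n=2$ and the following properties. Assumption \ref{A} holds, both Hessians are Lipschitz continuous, $f_1$ is strongly convex, and $0$ is the only weakly Pareto solution. Along the run of NPGMO every subproblem has a unique solution and every stepsize is $1$, but
\[
\nm{x^k}\ge\eta_k\quad\text{and}\quad U(x^k)\ge2\eta_k^2\qquad\text{for all }k.
\]
\end{proposition}
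\begin{proof}
Define $s_0:=1$, $s_{k+1}:=s_k^2/(4+2s_k)$ and $p^k:=(s_k,\eta_k)$. The set $S:=\{(p^k,s_k^2/2):k\ge0\}\cup\{0\}\subset\R^3$ is compact. Hence
\[
g_2(x):=\min\{r:(x,r)\in\conv S\},\qquad\min\emptyset:=+\infty,
\]
is proper, convex and lower semicontinuous. The points of $S$ have distinct first coordinates. By the strict Jensen inequality, $g_2(x)\ge x_1^2/2$, with equality exactly at $0$ and at the points $p^k$. Put
\[
f_1(x):=2\nm{x}^2,\qquad g_1:=0,\qquad f_2(x):=\tfrac12x_1^2+\tfrac16|x_1|^3,\qquad x^0:=p^0 .
\]
The Hessians are $4I_2$ and $\operatorname{diag}(1+|x_1|,0)$, and $0$ is the unique minimizer of both $F_1$ and $F_2$.

Suppose that $x^k=p^k$. Then $q_2(x^k;z-x^k)\ge\pi(z_1)$, where
\[
\pi(s):=(s_k+\tfrac12s_k^2)(s-s_k)+\tfrac12(1+s_k)(s-s_k)^2+\tfrac12(s^2-s_k^2),
\]
and equality holds exactly for $z\in\{0,p^0,p^1,\dots\}$. Since $\pi'(s)=(2+s_k)s-s_k^2/2$, the minimizer of $\pi$ is $s_{k+1}$. So $d:=p^{k+1}-p^k$ is the unique minimizer of $q_2$. Moreover,
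\[
q_1(d)\le-2(s_k^2-s_{k+1}^2)\le-\tfrac12(2+s_k)(s_k-s_{k+1})^2=q_2(d).
\]
Thus $d$ is the unique solution of \eqref{subp}. The unit step is accepted because $R_1(d)=0$ and $R_2(d)=(s_{k+1}-s_k)^3/6<0$. By induction $x^k=p^k$ for all $k$, and $U(x^k)\ge F_1(x^k)-F_1(0)\ge2\eta_k^2$.
\end{proof}

In this example $u_0(x^k)\le F_2(x^k)\le\frac76s_k^2$. Taking $\eta_k=1/(k+1)$ shows that Assumption \ref{A} implies no H\"older error bound for $u_0$.

\subsection{Balanced directions}
In the example, the first objective has multiplier zero in \eqref{subp} and never influences the step. We now choose directions for which this cannot happen. For $x\in\cL_0$ define
\begin{gather*}
D(x):=\{d:q(d)\preceq0\},\qquad I(x):=\{i\in[m]:q_i(d)<0\text{ for some }d\in D(x)\},\\
C(x):=\{d:x+d\in\dom F,\ q_j(d)\le0\text{ for all }j\notin I(x)\}.
\end{gather*}
The sets $D(x)\subset C(x)$ are convex and contain $0$. By the next lemma, $I(x)=[m]$ and $C(x)=\dom F-x$ unless $x$ is a weakly Pareto solution. The general definition lets the method continue from a weakly Pareto solution that is not a Pareto solution.

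\begin{lemma}\label{model}
Let $x\in\cL_0$ and $y\in\cL_F(x)$.
\begin{itemize}
\item[\rm(i)] $D(x)$ is compact, and $q_j(d)=\nm{d}_j=0$ for all $d\in D(x)$ and $j\notin I(x)$.
\item[\rm(ii)] Let $h:=\tau(y-x)$, where $\tau$ is the largest number in $(0,1]$ for which $\max_i\nm{h}_i\le\rho$. Then, for all $i\in[m]$,
\begin{equation}\label{transfer}
q_i(h/4)\le-\tfrac{\tau}{4}\big(F_i(x)-F_i(y)\big)-\tfrac1{32}\nm{h}_i^2 .
\end{equation}
\item[\rm(iii)] We have $F_j(y)=F_j(x)$ and $\nm{y-x}_j=0$ for $j\notin I(x)$, and $y-x\in C(x)$. In particular, $x$ is a Pareto solution if $I(x)=\emptyset$, and a weakly Pareto solution if $I(x)\ne[m]$.
\item[\rm(iv)] If $U(x)<\rho^2/16$, then $\nm{y-x}_i^2\le16U(x)<\rho^2$ for all $i\in[m]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $D(x)$ is closed and convex. If it were unbounded, it would contain a ray $\{te:t\ge0\}$ with $e\neq0$. Since $g_i$ has an affine minorant, $q_i(te)\le0$ for all $t\ge0$ forces $\nm{e}_i=0$. Then \eqref{taylor} gives $x+te\in\cL_0$ for all $t\ge0$, a contradiction. For $d\in D(x)$ and $j\notin I(x)$, the definition of $I(x)$ gives $q_j(d)=q_j(d/2)=0$. By \eqref{convex}, $\nm{d}_j=0$.

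(ii) Convexity gives $F_i(x+h)-F_i(x)\le-\tau(F_i(x)-F_i(y))$. By \eqref{taylor},
\[
q_i(h)\le-\tau\big(F_i(x)-F_i(y)\big)+\tfrac14\nm{h}_i^2 .
\]
Insert this into $q_i(h/4)\le\frac14q_i(h)-\frac3{32}\nm{h}_i^2$, which is a case of \eqref{convex}.

(iii) By \eqref{transfer}, $h/4\in D(x)$. For $j\notin I(x)$ the left side of \eqref{transfer} is zero, so both terms on the right vanish. Then $q_j(y-x)=0$ by \eqref{taylor}.

(iv) Take $h$ from (ii). By \eqref{omega}, the second derivative of $t\mapsto f_i(x+th)$ is at least $\frac12\nm{h}_i^2$ on $[0,1]$. Hence, for all $i$,
\[
F_i(x+h/2)\le\tfrac12F_i(x)+\tfrac12F_i(x+h)-\tfrac1{16}\nm{h}_i^2\le F_i(x)-\tfrac1{16}\nm{h}_i^2 .
\]
So $\max_i\nm{h}_i^2\le16U(x)<\rho^2$, and the maximality of $\tau$ implies $\tau=1$.
\end{proof}

\begin{definition}\label{balanced}
Let $\beta\in(0,\frac12]$, $x\in\cL_0$ and $I:=I(x)\ne\emptyset$. A direction $d\in D(x)$ with predicted decrease $v:=-q(d)$ is \emph{$\beta$-balanced} if $v_i>0$ for all $i\in I$ and there are weights $(w_i)_{i\in I}$ such that
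\begin{equation}\label{bal}
d\in\argmin_{e\in C(x)}\sum_{i\in I}w_iq_i(e),\qquad\sum_{i\in I}w_iv_i=1,\qquad w_i\ge\beta\max\Big\{\frac1{\nm{v}_1},\frac1{mv_i}\Big\}\quad(i\in I).
\end{equation}
\end{definition}

The first lower bound on $w_i$ will control the Pareto gap, and the second will secure unit steps. Such a direction can be computed from one convex program.

\begin{lemma}\label{exist}
Let $x\in\cL_0$ and $I:=I(x)\ne\emptyset$. The problem
\begin{equation}\label{nash}
\max_{d\in D(x)}\ \ln\Big(-\sum_{i\in I}q_i(d)\Big)+\frac1{|I|}\sum_{i\in I}\ln\big(-q_i(d)\big),\qquad\ln0:=-\infty,
\end{equation}
has a solution, and every solution is $\frac12$-balanced.
\end{lemma}
\begin{proof}
The objective is upper semicontinuous on the compact set $D(x)$. For each $i\in I$ choose a point of $D(x)$ at which $q_i<0$. The objective is finite at the average of these points. So a solution exists, and any solution $d$ has $v_i:=-q_i(d)>0$ for $i\in I$.

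Write the objective as $\Phi((-q_i(d))_{i\in I})$. The function $\Phi$ is smooth and increasing in each variable on the positive orthant. Let $e\in C(x)$ and $\tilde v_i:=-q_i(e)$. For small $t>0$, the point $d+t(e-d)$ lies in $C(x)$ and satisfies
\[
-q_i(d+t(e-d))\ge v_i+t(\tilde v_i-v_i)>0\qquad(i\in I).
\]
It is thus feasible, and so $\Phi(v+t(\tilde v-v))\le\Phi(v)$. Letting $t\downarrow0$ gives $\sum_{i\in I}w_i(\tilde v_i-v_i)\le0$, where
\[
w_i:=\frac12\,\partial_i\Phi(v)=\frac1{2\nm{v}_1}+\frac1{2|I|v_i}.
\]
Here we used that $q_j(d)=0$ for $j\notin I$. These weights satisfy \eqref{bal} with $\beta=\frac12$.
\end{proof}

\begin{lemma}\label{props}
Let $d$ be $\beta$-balanced at $x$, with $I$, $v$ and $w$ as above, and put $\delta:=\max_i\nm{d}_i$. Then
\begin{equation}\label{three}
\sum_{i\in I}w_i\big(q_i(e)-q_i(d)\big)\ge\frac12\sum_{i\in I}w_i\nm{e-d}_i^2\qquad\text{for all }e\in C(x),
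\end{equation}
\begin{equation}\label{size}
\sum_{i\in I}w_i\nm{d}_i^2\le2,\qquad\delta^2\le\frac2\beta\nm{v}_1,\qquad\nm{d}_i^2\le\frac{2m}\beta v_i\quad(i\in[m]),
\end{equation}
\begin{equation}\label{gain}
\nm{v}_1\ge\frac\beta4\min\Big\{U(x),\frac{\rho^2}8\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{three}, compare $d$ with $(1-t)d+te$ in \eqref{bal}, apply \eqref{convex}, divide by $t$ and let $t\downarrow0$. The choice $e=0$ gives the first inequality in \eqref{size}. The other two follow from the lower bounds on $w_i$ and Lemma \ref{model}(i).

For $e\in D(x)$, \eqref{bal} and Lemma \ref{model}(i) give
\[
\frac{\beta}{\nm{v}_1}\nm{q(e)}_1\le-\sum_{i\in I}w_iq_i(e)\le1 .
\]
Given $y\in\cL_F(x)$, take $e=h/4$ from Lemma \ref{model}(ii). If $\tau=1$, then $\nm{q(e)}_1\ge\frac14\nm{F(x)-F(y)}_1$. If $\tau<1$, then $\max_i\nm{h}_i=\rho$ and $\nm{q(e)}_1\ge\rho^2/32$. Taking the supremum over $y$ proves \eqref{gain}.
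\end{proof}

\begin{lemma}\label{search}
Let $x\in\cL_0$, $d\in D(x)$, $v:=-q(d)$ and $\delta:=\max_i\nm{d}_i$, and read $\rho/0$ as $+\infty$.
\begin{itemize}
\item[\rm(i)] If $0<t\le\min\{2/3,\rho/\delta\}$, then $F(x+td)\preceq F(x)-tv$.
\item[\rm(ii)] $U(x)\ge\min\{1/3,\rho/\delta\}\,(\nm{v}_1+\delta^2/4)$. If $U(x)\le3\rho^2/4$, then $\nm{v}_1+\delta^2/4\le3U(x)$.
\item[\rm(iii)] If $d$ is $\beta$-balanced and $\omega(\delta)\le(1-\sigma)\beta/m$, then $F(x+d)\preceq F(x)-\sigma v$.
\end{itemize}
\end{lemma}
\begin{proof}
For $t\in(0,1)$ with $t\delta\le\rho$, relations \eqref{taylor} and \eqref{convex} give
\[
F_i(x+td)-F_i(x)\le-tv_i-\tfrac12t(1-t)\nm{d}_i^2+\tfrac14t^2\nm{d}_i^2=-tv_i-\tfrac t4(2-3t)\nm{d}_i^2 .
\]
This proves (i). Taking $t=\min\{1/3,\rho/\delta\}$ and summing over $i$ proves the first part of (ii). If $\delta>3\rho$, that part yields $U(x)\ge\rho\delta/4>3\rho^2/4$, and the second part follows. For (iii), \eqref{taylor} and \eqref{size} give $F_i(x+d)-F_i(x)\le-v_i+\omega(\delta)mv_i/\beta\le-\sigma v_i$.
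\end{proof}

We can now state the method.

\begin{algo}[BNPGMO]\label{alg}
Choose $x^0\in\dom F$, $\sigma,\gamma\in(0,1)$ and $\beta\in(0,\frac12]$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $I(x^k)=\emptyset$, return the Pareto solution $x^k$.
\item Compute a $\beta$-balanced direction $d^k$, and set $v^k:=-q(x^k;d^k)$. The default is a solution of \eqref{nash}, with $\beta=\frac12$.
\item Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $F(x^k+td^k)\preceq F(x^k)-\sigma tv^k$.
\item Set $x^{k+1}:=x^k+t_kd^k$.
\end{enumerate}
\end{algo}

By Lemmas \ref{exist} and \ref{search}(i), the algorithm is well defined and its iterates stay in $\cL_0$.

\begin{remark}
We have $I(x^k)=[m]$ exactly when the value of \eqref{subp} is negative. In that case \eqref{bal} shows that $d^k$ minimizes $\max_iq_i/v_i^k$, with value $-1$ and multipliers $w_iv_i^k\ge\beta/m$. The iteration, including its line search, is then an NPGMO iteration for the objectives $F_i/v_i^k$. Otherwise $I(x^k)$ can be found by minimizing each $q_i$ over $D(x^k)$. For $m=1$, BNPGMO is the proximal Newton method.
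\end{remark}

\section{Convergence analysis of BNPGMO}\label{sec4}
Except in Corollary \ref{C1}, $\{x^k\}$ is generated by Algorithm \ref{alg}. We write
\[
U_k:=U(x^k),\qquad\delta_k:=\max_{i\in[m]}\nm{d^k}_{i,x^k},
\]
and $w^k$ for the weights of $d^k$. One-step estimates refer to the iterations that are carried out, and asymptotic statements refer to infinite runs. An iteration strictly decreases some objective, so in an infinite run no $x^k$ is a Pareto solution.

\subsection{Global and strong convergence}
\begin{theorem}\label{T1}
Let $\zeta:=\sigma\gamma\beta/6$. Then, for all $k$,
\begin{equation}\label{global}
U_{k+1}\le U_k-\zeta\min\{U_k,\rho^2/8\}.
\end{equation}
The values $F(x^k)$ converge to a vector $F^*$ with $\nm{F(x^k)-F^*}_1\le U_k$, and every accumulation point of $\{x^k\}$ is a Pareto solution with value $F^*$. If $\sum_i\nabla^2f_i(x^0)\succ0$, then $\{x^k\}$ converges to a Pareto solution $x^*$, and $\nm{x^k-x^*}=O(\sqrt{U_k})$.
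\end{theorem}
\begin{proof}
Lemma \ref{search}(i) gives $t_k\ge\gamma\min\{2/3,\rho/\delta_k\}$, and \eqref{mono} gives $U_k-U_{k+1}\ge\sigma t_k\nm{v^k}_1$. If $\delta_k\le3\rho/2$, then \eqref{global} follows from \eqref{gain}. Otherwise \eqref{size} yields
\[
U_k-U_{k+1}\ge\sigma\gamma\frac{\rho}{\delta_k}\cdot\frac{\beta\delta_k^2}2\ge\frac34\sigma\gamma\beta\rho^2,
\]
which also implies \eqref{global}. In particular, $U_k\to0$.

Accumulation points exist because $\cL_0$ is compact. Any such point $x^*$ lies in each of the closed sets $\cL_F(x^k)$. By \eqref{mono}, $U(x^*)+\nm{F(x^k)-F(x^*)}_1\le U_k\to0$, which proves the second assertion.

If $\sum_i\nabla^2f_i(x^0)\succ0$, then $\bigcap_iN_i=\{0\}$. By Lemma \ref{kernel} and compactness, there is $\mu_0>0$ with
\begin{equation}\label{mu0}
\mu_0\nm{a}^2\le\sum_{i\in[m]}\nm{a}_{i,x}^2\qquad(a\in\R^n,\ x\in\cL_0).
\end{equation}
Lemma \ref{model}(iv) now gives $\mu_0\nm{x^k-x^*}^2\le16mU_k$ for large $k$.
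\end{proof}

\subsection{Quadratic termination}
All local rates follow from the next inequality, which takes the place of \cite[Proposition 4.1]{CJTY2023}. The model error of each objective is absorbed by the curvature of that same objective. Thus different Hessians are never compared, and the ratios of the weights may be unbounded. Let $J$ be the set of indices $i$ for which $f_i$ is not quadratic, where affine functions count as quadratic.

\begin{proposition}[balanced fundamental inequality]\label{fund}
Suppose that $U_k<\rho^2/16$ and $t_k=1$. Put $I:=I(x^k)$ and $\nm{\cdot}_i:=\nm{\cdot}_{i,x^k}$. Then every $y\in\cL_F(x^{k+1})$ satisfies
\begin{equation}\label{ineq}
\sum_{i\in I}w_i^k\Big(F_i(x^{k+1})-F_i(y)+\frac18\nm{y-x^{k+1}}_i^2\Big)\le2\omega(\delta_k)^2\sum_{i\in I\cap J}w_i^k\nm{d^k}_i^2
\end{equation}
and
\begin{equation}\label{ineq2}
\nm{F(x^{k+1})-F(y)}_1+\frac18\sum_{i\in[m]}\nm{y-x^{k+1}}_i^2\le\frac4\beta\,\omega(\delta_k)^2\nm{v^k}_1 .
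\end{equation}
\end{proposition}
\begin{proof}
Write $x:=x^k$, $d:=d^k$, $w:=w^k$ and $e:=y-x^{k+1}$. Both $x+d$ and $y=x+d+e$ lie in $\cL_F(x)$. By Lemma \ref{model}(iii), $d+e\in C(x)$, so \eqref{taylor} and \eqref{three} give
\begin{equation}\label{step1}
\sum_{i\in I}w_i\big(F_i(y)-F_i(x^{k+1})\big)\ge\sum_{i\in I}w_i\Big(\frac12\nm{e}_i^2+R_i(d+e)-R_i(d)\Big).
\end{equation}
We have $\nabla R_i(0)=0$ and $\nabla^2R_i(h)=\nabla^2f_i(x+h)-\nabla^2f_i(x)$. Expanding $R_i$ at $d$ yields
\begin{equation}\label{step2}
R_i(d+e)-R_i(d)=\int_0^1\dual{e,\nabla^2R_i(sd)d}\,ds+\int_0^1(1-s)\dual{e,\nabla^2R_i(d+se)e}\,ds .
\end{equation}
By Lemma \ref{model}(iv) and the convexity of $\cL_F(x)$, we have $\nm{d+se}_i\le\rho$ for $s\in[0,1]$. Hence \eqref{omega} and the inequality $ab\le2a^2+b^2/8$ give
\[
R_i(d+e)-R_i(d)\ge-\omega(\delta_k)\nm{d}_i\nm{e}_i-\tfrac14\nm{e}_i^2\ge-2\omega(\delta_k)^2\nm{d}_i^2-\tfrac38\nm{e}_i^2 .
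\]
Use this bound in \eqref{step1} for $i\in J$, and use $R_i\equiv0$ for $i\notin J$. This proves \eqref{ineq}.

By \eqref{size}, the right side of \eqref{ineq} is at most $4\omega(\delta_k)^2$. Each bracket on the left is nonnegative, and $w_i\ge\beta/\nm{v^k}_1$. For $j\notin I$, Lemma \ref{model}(iii) gives $F_j(y)=F_j(x^{k+1})$ and $\nm{e}_j=0$. This proves \eqref{ineq2}.
\end{proof}

\begin{theorem}\label{T2}
If every $f_i$ is a convex quadratic function, of any rank, then Algorithm \ref{alg} reaches a Pareto solution in at most one iteration.
\end{theorem}
\begin{proof}
Here $\omega\equiv0$, so we may choose $\rho$ with $\rho^2>16U_0$. If the algorithm does not stop at $x^0$, then $t_0=1$ by Lemma \ref{search}(iii), and $U_1=0$ by \eqref{ineq2}.
\end{proof}

\subsection{Local superlinear convergence}
\begin{theorem}\label{T3}
All sufficiently large $k$ satisfy
\begin{equation}\label{region}
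U_k<\rho^2/16\qquad\text{and}\qquad\omega\big(\sqrt{12U_k}\big)\le(1-\sigma)\beta/m .
\end{equation}
Whenever \eqref{region} holds, we have $t_k=1$ and
\begin{equation}\label{super}
U_{k+1}\le\frac{12}\beta\,\omega\big(\sqrt{12U_k}\big)^2\,U_k,\qquad\frac{\sigma\beta}4U_k\le\nm{F(x^k)-F^*}_1\le U_k .
\end{equation}
Consequently, $U_k\to0$ and $F(x^k)\to F^*$ Q-superlinearly.
\end{theorem}
\begin{proof}
The first claim follows from $U_k\to0$ and Lemma \ref{modulus}. Under \eqref{region}, Lemma \ref{search}(ii) gives
\begin{equation}\label{vd}
\nm{v^k}_1+\delta_k^2/4\le3U_k .
\end{equation}
So $\delta_k\le\sqrt{12U_k}$, and $t_k=1$ by Lemma \ref{search}(iii). Taking the supremum over $y$ in \eqref{ineq2}, we obtain
\begin{equation}\label{onestep}
U_{k+1}\le\frac4\beta\,\omega(\delta_k)^2\nm{v^k}_1 .
\end{equation}
Together with \eqref{vd}, this is the first estimate in \eqref{super}. The line search and \eqref{gain} give $\nm{F(x^k)-F^*}_1\ge\sigma\nm{v^k}_1\ge\sigma\beta U_k/4$. The remaining bound is in Theorem \ref{T1}.
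\end{proof}

If the Hessians are locally H\"older continuous with exponent $\alpha$, the proof of Lemma \ref{modulus} gives $\omega(r)=O(r^\alpha)$. By \eqref{super}, the Q-order is then at least $1+\alpha$.

\subsection{Quadratic convergence}
For Lipschitz Hessians, both the quadratic rate and the time needed to reach it can be made explicit. This is our main result.

\begin{theorem}\label{T4}
Suppose that Assumption \ref{A} holds and that the Hessians are locally Lipschitz continuous. Let $M$ satisfy \eqref{M}, and put
\[
\kappa:=\frac{36M^2}\beta,\qquad K:=\left\lceil\frac{192M^2U_0}{\sigma\gamma\beta}\right\rceil+\left\lceil\frac{12}{\sigma\gamma\beta}\ln\frac{3m}{2(1-\sigma)\beta}\right\rceil .
\]
Then, for all $k\ge K$,
\[
t_k=1,\qquad U_{k+1}\le\kappa U_k^2,\qquad\kappa U_k\le2^{-2^{k-K}} .
\]
Hence $U_k\to0$ and $F(x^k)\to F^*$ Q-quadratically. For $0<\epsilon\le1/(2M^2)$, the algorithm finds a point $x\in\cL_F(x^0)$ with $U(x)\le\epsilon$ in at most $K+\lceil\log_2\log_2(1/(M^2\epsilon))\rceil$ iterations.
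\end{theorem}
\begin{proof}
Take $\rho:=1/(2M)$, so that $\rho^2/8=1/(32M^2)$. Denote the two summands of $K$ by $K_1$ and $K_2$. By \eqref{global}, each iteration with $U_k>1/(32M^2)$ lowers the gap by at least $\zeta/(32M^2)=\sigma\gamma\beta/(192M^2)$. Hence $U_{K_1}\le1/(32M^2)$. From then on, \eqref{global} gives $U_{k+1}\le(1-\zeta)U_k$. So, for $k\ge K$,
\begin{equation}\label{entry}
U_k\le\frac{\exp(-\zeta K_2)}{32M^2}\le\frac{(1-\sigma)^2\beta^2}{72m^2M^2}.
\end{equation}
For these $k$ we have $U_k<1/(64M^2)=\rho^2/16$ and $M\sqrt{12U_k}\le(1-\sigma)\beta/m<1$. By \eqref{M}, condition \eqref{region} holds. Therefore $t_k=1$, and \eqref{vd} and \eqref{onestep} apply. They give
\[
U_{k+1}\le\frac{4M^2}\beta\,\delta_k^2\nm{v^k}_1\le\frac{4M^2}\beta\Big(\nm{v^k}_1+\frac{\delta_k^2}4\Big)^2\le\kappa U_k^2 .
\]
By \eqref{entry}, $\kappa U_K\le\frac12$, and induction yields $\kappa U_k\le2^{-2^{k-K}}$. The rate of $F(x^k)$ follows from the two-sided bound in \eqref{super}. The iteration count follows from $\kappa\ge M^2$.
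\end{proof}

We turn to the iterates. The next lemma identifies limits of the weights.

\begin{lemma}\label{limit}
Let $(z^j,\lambda^j)\in\cL_0\times\Delta_m$ converge to $(\bar x,\lambda)$, and let $\epsilon_j\to0$. If $\sum_i\lambda_i^jq_i(z^j;z-z^j)\ge-\epsilon_j$ for all $j$ and all $z\in\dom F$, then $\lambda\in\Lambda(\bar x)$.
\end{lemma}
\begin{proof}
Fix $z\in\dom F$. Lower semicontinuity of $g_i$ gives $q_i(z^j;z-z^j)\le q_i(\bar x;z-\bar x)+o(1)$. Together with the convexity of $f_i$, this yields
\[
0\le\sum_i\lambda_iq_i(\bar x;z-\bar x)\le F_\lambda(z)-F_\lambda(\bar x)+\frac12\sum_i\lambda_i\nm{z-\bar x}_{i,\bar x}^2 .
\]
Replacing $z$ by $\bar x+t(z-\bar x)$ gives $0\le t(F_\lambda(z)-F_\lambda(\bar x))+O(t^2)$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{theorem}\label{T5}
Suppose that $\sum_i\nabla^2f_i(x^0)\succ0$, and let $x^*$ be the limit of $\{x^k\}$.
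\begin{itemize}
\item[\rm(i)] If the Hessians are locally Lipschitz continuous, then $\nm{x^{k+1}-x^*}=O(\sqrt{U_k}\,\nm{x^k-x^*})$, and $x^k\to x^*$ Q-superlinearly and R-quadratically.
\item[\rm(ii)] Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] each $f_i$ is quadratic or has a positive definite Hessian;
\item[\rm(b)] $\nabla^2f_\lambda(x^*)\succ0$ for every $\lambda\in\Lambda(x^*)$.
\end{itemize}
Then $x^k\to x^*$ Q-superlinearly. If the Hessians are locally Lipschitz continuous, the convergence is Q-quadratic.
\end{itemize}
\end{theorem}
\begin{proof}
Take $k$ so large that \eqref{region} holds. Then $d^k=x^{k+1}-x^k\to0$, and Proposition \ref{fund} applies with $y=x^*$. The Hessians are bounded on $\cL_0$, so $\delta_k=O(\nm{d^k})$. By the triangle inequality,
\begin{equation}\label{ratio}
\nm{x^{k+1}-x^*}=o(\nm{d^k})\quad\text{implies}\quad\nm{d^k}/\nm{x^k-x^*}\to1 .
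\end{equation}

(i) Relations \eqref{mu0}, \eqref{ineq2}, \eqref{M} and \eqref{vd} give $\mu_0\nm{x^{k+1}-x^*}^2\le96M^2\delta_k^2U_k/\beta$ for large $k$. With \eqref{ratio}, this proves the stated estimate. The R-quadratic rate follows from $\nm{x^k-x^*}=O(\sqrt{U_k})$ and Theorem \ref{T4}.

(ii) By \eqref{ratio} and Lemma \ref{modulus}, it suffices to find $\mu>0$ such that, for large $k$,
\begin{equation}\label{goal}
\mu\nm{x^{k+1}-x^*}^2\le16\,\omega(\delta_k)^2\delta_k^2 .
\end{equation}

Assume (a). The run is infinite, so $J\ne\emptyset$ by Theorem \ref{T2}. Choose $\mu>0$ with $\nabla^2f_i\succeq\mu I_n$ on $\cL_0$ for all $i\in J$. Since $d^k\ne0$, Lemma \ref{model}(i) gives $J\subset I(x^k)$. On the left of \eqref{ineq}, keep only the squared seminorms with $i\in J$. Dividing by $\sum_{i\in J}w_i^k$ gives \eqref{goal}.

Assume (b). We first show that $I(x^k)=[m]$. Otherwise $x^k$ is a weakly Pareto solution, and there is $\lambda\in\Lambda(x^k)$. Since $F(x^*)\preceq F(x^k)$, also $\lambda\in\Lambda(x^*)$. By (b) and Lemma \ref{kernel}, $F_\lambda$ is strictly convex on $\dom F$. Then $x^k=x^*$, which is impossible in an infinite run.

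Now put $\lambda^k:=w^k/\nm{w^k}_1\in\Delta_m$. By \eqref{bal}, $\sum_i\lambda_i^kq_i(x^k;z-x^k)\ge-\nm{v^k}_1$ for all $z\in\dom F$, and $v^k\to0$ by \eqref{vd}. By Lemma \ref{limit}, all accumulation points of $\{\lambda^k\}$ lie in $\Lambda(x^*)$. By (b) and compactness, there is $\mu>0$ with $\nabla^2f_{\lambda^k}(x^k)\succeq\mu I_n$ for large $k$. Dividing \eqref{ineq} by $\nm{w^k}_1$ gives \eqref{goal}.
\end{proof}

\begin{remark}
Suppose, as in \cite[Theorem 4.5]{CJTY2023}, that every $f_i$ is $\mu$-strongly convex with an $L_2$-Lipschitz Hessian. Then both (a) and (b) hold. By \eqref{step2}, each bracket on the right of \eqref{step1} is at least $\frac\mu2\nm{e}^2-\frac{L_2}2\nm{d}^2\nm{e}$. For $y=x^*$ the left side of \eqref{step1} is nonpositive, so $\nm{x^{k+1}-x^*}\le(L_2/\mu)\nm{d^k}^2$. By \eqref{ratio},
\[
\limsup_{k\to\infty}\frac{\nm{x^{k+1}-x^*}}{\nm{x^k-x^*}^2}\le\frac{L_2}\mu .
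\]
Thus balancing preserves the asymptotic bound obtained there.
\end{remark}

Finally, we return to the unmodified method. Its directions exist by Lemma \ref{model}(i), and its line search terminates by Lemma \ref{search}(i).

\begin{corollary}\label{C1}
Let $\{x^k\}$ be an infinite sequence generated by NPGMO under Assumption \ref{A}. Suppose that at each accumulation point $\bar x$, every $\lambda\in\Lambda(\bar x)$ satisfies $\lambda\succ0$. Then there are $k_0$ and $\beta\in(0,\frac12]$ such that $\{x^k\}_{k\ge k_0}$ is a run of Algorithm \ref{alg}. Hence Theorems \ref{T1}, \ref{T3}, \ref{T4} and \ref{T5} apply to it, with $x^{k_0}$ as the starting point.
\end{corollary}
\begin{proof}
We have $q_i(x^k;d^k)\le\theta^k<0$ for all $i$, so $d^k\in D(x^k)$ and $I(x^k)=[m]$. By Lemma \ref{search}(ii), $\delta_k\le\max\{3\rho,4U_0/\rho\}$. By Lemma \ref{search}(i), the stepsizes are bounded away from zero. Since $F$ is bounded on $\cL_0$, it follows that $\theta^k\to0$.

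Lemma \ref{FGH} provides $\lambda^k\in\Delta_m$ with $\sum_i\lambda_i^kq_i(x^k;z-x^k)\ge\theta^k$ for all $z\in\dom F$. By Lemma \ref{limit}, compactness and the hypothesis, there are $k_0$ and $\beta\in(0,\frac12]$ with $\lambda_i^k\ge\beta/m$ for all $i$ and all $k\ge k_0$. For these $k$, the choice $z=x^k+d^k$ forces $q_i(x^k;d^k)=\theta^k$ for every $i$. So \eqref{bal} holds with $w=\lambda^k/|\theta^k|$, and the two line searches coincide.
\end{proof}

Proposition \ref{slow} shows that the positivity hypothesis cannot be dropped from this corollary.

\section{Conclusions}\label{sec5}
Once the objectives are balanced, the Newton-type proximal gradient method needs Hessians of constant rank rather than full rank. With arbitrary convex nonsmooth terms and a bounded level set, its Pareto gap vanishes after one step for quadratic $f_i$ and converges superlinearly for continuous Hessians. For Lipschitz Hessians it converges quadratically, after a number of iterations that is bounded explicitly. Without balancing, convergence can be arbitrarily slow.

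The rank condition cannot simply be deleted, since Newton's method is only linearly convergent for $m=1$ and $F(x)=x^4$. As in \cite{CJTY2023}, our bounds count exactly solved subproblems. We have not settled whether the iterates in Theorem \ref{T5}(i) always converge Q-quadratically.

\end{document}
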